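\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{} \emph{(#1):}}
\newcommand{\oprocend}{\hfill$\bullet$}

\title{A Sharp $\log\log$ Law for the Leakage of Distributed Solvers of Linear Equations with Separable Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
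\maketitle

\begin{abstract}
This paper determines how much a network of agents must disclose about their matrices to solve $(\sum_i A_i)x=\sum_i b_i$ with root-mean-square error $\eps$. The agents' data are independent, with bounded densities on compact sets on which $\sum_i A_i$ is invertible. The matrices are general or symmetric, with $N$ free entries each. The agents share no secret key, but their algorithm is otherwise arbitrary. The leakage of an agent is the mutual information between its matrix and all the messages. For fixed dimensions and $\eps\to0$, we prove that the leakages of any two agents add up to at least $(N-o(1))\log\log(1/\eps)$. An algorithm that runs on every strongly connected digraph shows that, to leading order, there is no other constraint. The least total leakage is therefore asymptotic to $\frac12\log\log(1/\eps)$ per free matrix entry, although the solution itself discloses only a bounded amount. We also obtain the first two terms of the information complexity of the problem.
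\end{abstract}

\section{Introduction}

Distributed solvers of linear equations are often recommended because each agent keeps its data to itself. The argument is especially natural for separable data, where the coefficient matrix and the constant vector are sums of terms held by different agents. Such an equation can always be solved by averaging the matrices entry by entry. Srivastava and Cort\'es~\cite{SC} object to this approach, partly on grounds of privacy, and design algorithms for directed networks that exchange only vectors. Yet each of these vectors depends on the matrix of its sender, and more of them are needed as the accuracy improves. Can the agents reach any accuracy while disclosing a bounded amount about their matrices? If not, how fast must the disclosure grow? This paper answers both questions for independent random data.

\emph{Literature Review:} Equations with separable data arise in sensor fusion, and solvers for them appear in~\cite{XBL,LT,SC}. Much of the work on privacy concerns particular algorithms. The work~\cite{LWMS} shows that an eavesdropper can reconstruct the equations from two consensus-based solvers for row-partitioned systems, and~\cite{GLV} gives a solver that is private against certain coalitions of agents. Differential privacy is known to conflict with accuracy~\cite{HMV,NTC,LWMS}, but there one tries to hide changes of the data that move the solution. Here the solution may be disclosed freely. Information-theoretic bounds for nonlinear aggregates such as order statistics are given in~\cite{YGHL}.

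Among results that hold for whole classes of algorithms, Kushilevitz~\cite{K} characterizes the finite functions that two parties can compute with perfect privacy. Saari and Simon~\cite{SS} show that smooth price mechanisms that always converge need most of the Jacobian of the excess demand. Luo and Tsitsiklis~\cite{LTs} prove that a restricted class of protocols needs quadratically many real messages to compute an entry of the inverse of a sum of two matrices. Bit complexity is studied in~\cite{TL,LSWW,VWW}. To our knowledge, the growth of the leakage with the accuracy has not been determined before, even for scalar equations.

We borrow several tools. Geometrically decaying noise is used in~\cite{HMV}. The cut-and-paste identity is from~\cite{BJKS}, and splitting messages into weak signals is standard in information complexity, cf.~\cite{BGPW}. Lemma~\ref{lem:smooth} is a version of velocity averaging~\cite{GLPS}, and Lemma~\ref{lem:osc} rests on an estimate of H\"ormander~\cite{H}. The answer has the form of Rissanen's redundancy in universal coding~\cite{R}, with the digits of the solution in the role of samples.

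\emph{Statement of Contributions:} We consider $n\ge2$ agents and $m$ unknowns. The data are independent, with bounded densities on compact sets on which the equation is nonsingular, and each matrix has $N=m^2$ or, in the symmetric case, $N=m(m+1)/2$ free entries. Algorithms may be nonlinear, time-varying and randomized, with real messages and no limit on the number of rounds, but there are no shared secret keys. For fixed $n$, $m$ and data distribution, we prove that the least information about the matrices contained in the messages of an $\eps$-accurate algorithm is
\[
 \frac{nN}{2}\log\log\frac1\eps+O\Big(\log\log\log\frac1\eps\Big).
\]
By comparison, publishing a matrix to precision $\eps$ discloses about $N\log(1/\eps)$. We also determine, to leading order, how the leakage can be divided among the agents. One agent can keep its leakage bounded, but then every other agent must leak twice the even share. Two agents can never both keep theirs bounded. As consequences, we obtain the second-order term of the information complexity and a bound for every cut of a network with private links.\footnote{Logarithms are natural. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_p$ is the $L^p$ norm of a function, and $\vol$ is Lebesgue measure. $[u;v]$ stacks $u$ above $v$, and the subscript $-i$ refers to all agents except $i$. Balls are closed, and all sets and maps are measurable.}

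\section{Preliminaries}

We collect the facts we need from information theory~\cite{CT} and harmonic analysis~\cite{S}.

\emph{Information Measures:} We write $I$ for mutual information, $h$ for differential entropy and $D$ for relative entropy. Suppose that each set $S(y)$ has probability at most $v<1$ under the law of $X$. Fano's inequality states that
\begin{equation}\label{eq:fano}
 \PP(X\in S(Y))\le\frac{I(X;Y)+\log2}{\log(1/v)} .
\end{equation}
In the other direction, split the range of $X$ into $k$ cells. Suppose that $D(P_{Y|X=x,W}\|P_{Y|X=x',W})\le d$ whenever $x$ and $x'$ lie in the same cell. Conditioning on the cell and using the convexity of $D$ gives the covering bound
\begin{equation}\label{eq:cover}
 I(X;Y\mid W)\le\log k+d .
\end{equation}

\emph{Oscillatory Integrals:} Let $\psi$ be smooth and compactly supported on $\real^N\times\real^N$. Let $\phi(u,v)$ be real and smooth near the support of $\psi$, with $\partial^2\phi/\partial u\,\partial v$ invertible there. For $\lambda\ge1$, the operator on $L^2(\real^N)$ with kernel $\psi e^{\mathrm i\lambda\phi}$ has norm at most $C\lambda^{-N/2}$, where $C$ does not depend on $\lambda$. See~\cite{H} and~\cite[Ch.~IX, \S1.1]{S}.

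\section{Problem Formulation}

Let $\cS$ be either $\real^{m\times m}$ or the space of symmetric $m\times m$ matrices, and let $N=\dim\cS$. Each of $n\ge2$ agents holds data $\theta_i=(A_i,b_i)\in\cS\times\real^m$. The agents seek the solution $x^*$ of
\begin{equation}\label{eq:problem}
 Ax=\sum_{i=1}^n b_i,\qquad A=\sum_{i=1}^nA_i .
\end{equation}
The symmetric case includes the minimization of a sum of strongly convex quadratic costs. The following assumption is in force throughout, except in Remark~\ref{rem:general}.

\begin{assumption}\longthmtitle{Data}\label{as:data}
The $\theta_i$ are independent and have bounded, compactly supported densities on $\cS\times\real^m$. With $\cA_i$ the support of $A_i$, the matrix $A$ is invertible on $\cA_1\times\dots\times\cA_n$.
\end{assumption}

Agent $i$ owns a random element $\omega_i$ that contains $\theta_i$ and any private randomness. The $\omega_i$ are independent. A \emph{protocol} is a finite or infinite sequence of messages
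\[
 \Pi_k=\varphi_k(\omega_{i_k},\Pi_1,\dots,\Pi_{k-1}),
\]
with a fixed order of speakers $i_k$. All random elements take values in standard Borel spaces, and messages may be blank. Every discrete-time algorithm over a fixed or time-varying digraph has this form, with each $\varphi_k$ using only the messages that its speaker has received. This includes discretizations of the dynamics in~\cite{SC}, with any added noise or quantization.

The \emph{transcript} is $\Pi=(\Pi_1,\Pi_2,\dots)$. The protocol is \emph{$\eps$-accurate} if each agent has an estimate $\hat x_i(\omega_i,\Pi)$ with $\EE\|\hat x_i-x^*\|^2\le\eps^2$. The \emph{leakage} of agent $i$ is
\[
 L_i=I(A_i;\Pi).
\]
We set $T=\log(1/\eps)$ and take $\eps$ sufficiently small. The letter $C$ denotes positive constants that may change from line to line. They may depend on $n$, $m$ and the law of the data, but never on $\eps$ or the protocol.

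The first part of the following lemma is the standard rectangle property. It shows that $L_i$ measures both what an eavesdropper learns about $A_i$ and what it would learn with the help of all the other agents.

\begin{lemma}\longthmtitle{Basic properties of protocols}\label{lem:basic}
\begin{enumerate}[(i)]
\item The $\omega_i$ are independent given $\Pi$. Hence $I(A_1,\dots,A_n;\Pi)=\sum_iL_i$ and $L_i=I(A_i;\Pi\mid\omega_{-i})$.
\item If the protocol is $\eps$-accurate, some function $\hat x$ of $\Pi$ alone satisfies $\EE\|\hat x-x^*\|^2\le9\eps^2$.
\item $h(b_i\mid A_i)\ge-C$, and $W_i=(x^*,\theta_{-i})$ satisfies $I(A_i;W_i)\le C$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Conditioning independent variables on a function of one of them leaves them independent. Induction on $k$ and martingale convergence give the independence in (i). The identities follow because the prior and the posterior are both products.

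For (ii), take $\hat x=\EE[\hat x_1\mid\Pi]$. By (i), $\EE\|\hat x_1-\hat x\|^2\le\EE\|\hat x_1-\hat x_2\|^2\le4\eps^2$, and the triangle inequality applies.

For (iii), $h(\theta_i)\ge-C$ because the density is bounded, and $h(A_i)\le C$ and $h(x^*\mid\theta_{-i})\le C$ because the supports are bounded. Thus $h(b_i\mid A_i)\ge-C$ and
\[
 I(A_i;W_i)=h(x^*\mid\theta_{-i})-h(b_i\mid A_i)+\EE\log|\det A|\le C .
\]
\end{IEEEproof}

By (iii), a trusted center that announced $x^*$ exactly would cause only bounded leakage. Any growth of $L_i$ with $T$ is a cost of computing without such a center.

\section{Distributed Algorithm with Doubly Logarithmic Leakage}\label{sec:alg}

The algorithm is iterative refinement with noise that shrinks along with the error. It has a parameter $\gamma\in[0,\frac12]$ that moves leakage from agent $n$ to the others. Let $\delta=\delta_0T^{-\gamma}$. Each agent $i<n$ first publishes a rounding $\tilde A_i$ of $A_i$ to a cubic grid in $\cS$ whose cells have diameter $\delta$. Agent $n$ privately forms
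\[
 \tilde A=A_n+\sum_{i<n}\tilde A_i .
\]
We fix the constant $\delta_0>0$ so small that $\tilde A$ is always invertible and $n\delta_0\|\tilde A^{-1}\|\le\frac14$. Starting from $x_0=0$, the agents $i<n$ publish $y_{i,k}$ and then agent $n$ publishes $x_{k+1}$, where
\begin{subequations}\label{eq:alg}
\begin{align}
 y_{i,k}&=A_ix_k-b_i+\delta2^{-k}g_{i,k},\\
 x_{k+1}&=x_k-\tilde A^{-1}\Big(A_nx_k-b_n+\sum_{i<n}y_{i,k}\Big)+2^{-k}g_{n,k}.
\end{align}
\end{subequations}
The $g_{i,k}$ are private, independent standard Gaussian vectors. On a strongly connected digraph, publishing is done by relaying, which adds no information to the transcript.

\begin{theorem}\longthmtitle{Accuracy and leakage of~\eqref{eq:alg}}\label{thm:upper}
Under Assumption~\ref{as:data}, the algorithm~\eqref{eq:alg}, stopped after a suitable number $k_*\le CT$ of iterations, is $\eps$-accurate and satisfies
\[
 L_n\le N\big(\tfrac12-\gamma\big)\log T+C,\qquad
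 L_i\le N\big(\tfrac12+\gamma\big)\log T+C\quad(i<n).
\]
If $\gamma=0$, then also $I(b_i;\Pi\mid A_i)\le mT+C$ for all $i$.
\end{theorem}
\begin{IEEEproof}
The error $e_k=x_k-x^*$ obeys $e_{k+1}=\tilde A^{-1}v_k+2^{-k}g_{n,k}$, where
\begin{equation}\label{eq:v}
 v_k=\sum_{i<n}\big(\tilde A_ie_k-y_{i,k}+A_ix^*-b_i\big)
 =\sum_{i<n}\big((\tilde A_i-A_i)e_k-\delta2^{-k}g_{i,k}\big).
\end{equation}
For fixed data, the root-mean-square error $\sigma_k$ therefore satisfies $\sigma_{k+1}\le\frac14\sigma_k+C2^{-k}$. Hence $\sigma_k\le C2^{-k}$ and $\EE\|v_k\|^2\le C\delta^24^{-k}$. Let $k_*$ be the first index at which this bound on $\sigma_k$ is at most $\eps$. Then $2^{k_*}\le C/\eps$.

By Lemma~\ref{lem:basic}(iii), $L_i\le C+I(A_i;\Pi\mid W_i)$. Given $W_i$, the matrix $A_i$ determines $b_i$, and the vector $A_ix^*-b_i$ is fixed. We compare the laws of $\Pi$ for two values $A_i,A_i'$ by the chain rule for $D$. Only the messages of agent $i$ contribute.

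Let $i<n$, and let $A_i,A_i'$ have the same rounding. The conditional means of $y_{i,k}$ differ by $(A_i-A_i')e_k$, so the relative entropy is at most $CT\|A_i-A_i'\|^2/\delta^2$. Subdivide the grid into cells of diameter at most $\delta/\sqrt T$. At most $CT^{N(1/2+\gamma)}$ of them are needed, and~\eqref{eq:cover} gives the bound on $L_i$.

For $i=n$, the first expression in~\eqref{eq:v} shows that $v_k$ is a function of $W_n$ and the earlier messages. The conditional mean $x^*+\tilde A^{-1}v_k$ of $x_{k+1}$ thus changes by at most $C\|A_n-A_n'\|\|v_k\|$. The relative entropy is at most $CT\delta^2\|A_n-A_n'\|^2$, and we apply~\eqref{eq:cover} with cells of diameter $T^{\gamma-1/2}$.

Finally, let $\gamma=0$ and fix $A_i$ and $\theta_{-i}$. Changing $b_i$ by at most $\eps$ shifts each conditional mean by at most $C\eps$. The relative entropy is at most $C\eps^2\sum_{k<k_*}4^k\le C$. The last claim follows from~\eqref{eq:cover} with $C\eps^{-m}$ cells and from Lemma~\ref{lem:basic}(i).
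\end{IEEEproof}

\section{Lower Bound for Two Agents}\label{sec:lower}

In this section $n=2$. We write $\bA=(A_1,A_2)$ and $\theta=(\theta_1,\theta_2)$, and set
\[
 r=e^{-T/2},\qquad K=e^{(\log T)^2}.
\]
Note that $K$ eventually exceeds every fixed power of $T$. The constants, and how large $T$ must be, depend only on $m$ and on upper bounds for the densities, the norms of the data and $\|A^{-1}\|$. Define
\[
 w(\bA)=|\det(A_1+A_2)|,\qquad
 \chi(\bA,\bA')=\log\frac{w(A_1,A_2)\,w(A_1',A_2')}{w(A_1,A_2')\,w(A_1',A_2)} .
\]

The idea of the proof is as follows. Measure the overlap of two laws $P,Q$ by $\int\sqrt{dP\,dQ}$. The overlap between the transcripts generated by $\bA$ and $\bA'$ is unchanged when $A_2$ and $A_2'$ are swapped. If the solution is appended to the transcript, a Jacobian appears, and the two overlaps differ by the factor $e^{\chi/2}$. So appending the solution shrinks one of them by $e^{-|\chi|/2}$. A protocol that keeps refining the solution appends it, in effect, again and again. We show that a protocol with small leakage does so on the order of $T/(\log T)^2$ times. Then $\chi$ must be tiny on the posterior of $\bA$, which forces the posterior to have small volume.

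\subsection{Geometric Estimates}

Let $M_1=[A_1,\,-\mathrm{Id}]$, $M_2=[A_2,\,\mathrm{Id}]$ and $M=[M_1;M_2]$. Then $|\det M|=w(\bA)$ and $\|M\|,\|M^{-1}\|\le C$. We work with the extended solution
\[
 z=z(\theta)=M^{-1}[b_1;b_2]=[x^*;\,A_1x^*-b_1]\in\real^{2m}.
\]
If $\theta$ has density $p_1(\theta_1)p_2(\theta_2)$, then $(\bA,z)$ has density
\begin{equation}\label{eq:jac}
 w(\bA)\,p_1(A_1,M_1z)\,p_2(A_2,M_2z).
\end{equation}
Its integral over $\bA$ is the density of $z$, which we call $\rho$.

For a unit vector $u$, the maps $X\mapsto Xu$ and $X\mapsto X^\top u$ from $\cS$ to $\real^m$ are onto, uniformly in $u$. Hence, for every $u\ne0$,
\begin{equation}\label{eq:push}
 \text{they send Lebesgue measure on $\cA_i$ to measures with density at most }C\|u\|^{-m}.
\end{equation}
It follows that, for $\zeta\in\real^{2m}\setminus\{0\}$ and $s>0$,
\begin{equation}\label{eq:slab}
 \vol\{A_i\in\cA_i:\ \|M_i\zeta\|\le s\|\zeta\|\}\le Cs^m .
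\end{equation}
Indeed, this is trivial if $s\ge\frac12$. If $s<\frac12$ and the set is nonempty, then $\zeta=[u;v]$ has $\|u\|\ge\|\zeta\|/C$, and~\eqref{eq:push} applies.

Our first lemma says that if $z$ does not reveal too much about $\bA$, then each agent's data are spread over a single scale, up to powers of $K$.

\begin{lemma}\longthmtitle{Single scale}\label{lem:scale}
Let $\theta_1,\theta_2$ be independent with arbitrary densities $p_i$ on $\cA_i\times\real^m$. Suppose that $z$ lies in the ball with center $c$ and radius $R$ with probability at least $\frac14$, and in each ball of radius $R$ with probability at most $\frac12$. Define
\begin{align*}
 \Gamma&=\{\theta:\ p_1(\theta_1)p_2(\theta_2)\le K\rho(z(\theta))\},\\
 H_i&=\{\theta_i:\ \PP(\theta\notin\Gamma\mid\theta_i)\le10^{-2}\},\\
 \mathcal R_i&=\{\theta_i:\ \|M_ic-b_i\|\le K^2R,\ \ p_i(\theta_i)\le K^{10}R^{-m}\}.
\end{align*}
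If $\PP(\theta\notin\Gamma)\le10^{-4}$, then $\PP(\theta_i\in H_i\setminus\mathcal R_i)\le C/K$ for $i=1,2$, with $C$ independent of $p_1,p_2,c$ and $R$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:jac},
\begin{equation}\label{eq:dom}
 \text{on the event $\theta\in\Gamma$, the density of $(\bA,z)$ is at most }CK\rho(z).
\end{equation}
We first show that every $Z\subset\real^{2m}$ satisfies
\begin{equation}\label{eq:Z}
 \PP(\theta\in H_1\times H_2,\ z\in Z)\le C\big(K^{-1}+K^8R^{-2m}\vol Z\big).
\end{equation}
Let $\theta'$ be an independent copy of $\theta$, and put $z'=z(\theta')$, $z_1=z(\theta_1,\theta_2')$ and $z_2=z(\theta_1',\theta_2)$. Then
\begin{equation}\label{eq:cross}
 M_1(z-z_1)=0,\qquad M_2(z-z_2)=0 .
\end{equation}
Hence $\|z-z_1\|\le C\|z_1-z_2\|$. The same holds for $z'$, so $\|z-z'\|\le C\|z_1-z_2\|$. Fix $\theta\in H_1\times H_2$. With conditional probability at least $\frac12-2\cdot10^{-2}$, both $(\theta_1,\theta_2')$ and $(\theta_1',\theta_2)$ lie in $\Gamma$ and $\|z_1-z_2\|\ge R/C$.

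Without the conditioning, these two pairs are independent copies of $\theta$. When both lie in $\Gamma$, the density of $(z_1,z_2,\bA)$ is at most $CK^2\rho(z_1)\rho(z_2)$ by~\eqref{eq:dom}. For fixed $z_1,z_2$, the equations~\eqref{eq:cross} define $z$ as a function $\zeta(\bA)$. The left side of~\eqref{eq:Z} is therefore at most
\[
 CK^2\sup_{\|z_1-z_2\|\ge R/C}\vol\{\bA\in\cA_1\times\cA_2:\ \zeta(\bA)\in Z\}.
\]

Let $d=\|z_1-z_2\|$ and $s=K^{-3/m}$. If $\|\zeta(\bA)-z_1\|\le sd$, then $\|M_2(z_1-z_2)\|\le Csd$. By~\eqref{eq:slab}, such $\bA$ have volume at most $CK^{-3}$. The same holds with the agents exchanged. Discard both sets. Suppose that a ball of radius $t$ contains the image $\zeta_0$ of a remaining point, so that $\|\zeta_0-z_i\|>sd$ for $i=1,2$. Every $\bA$ mapped into this ball satisfies $\|M_i(\zeta_0-z_i)\|\le Ct$ for $i=1,2$. By~\eqref{eq:slab}, these $\bA$ have volume at most $C(t/(sd))^{2m}$. So $\zeta$ sends Lebesgue measure on the remaining set to a measure with density at most $CK^6R^{-2m}$. This proves~\eqref{eq:Z}.

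By symmetry, it suffices to treat $i=1$. For a suitable $C$, the set of $\theta_2$ with $\|M_2c-b_2\|\le CR$ has probability at least $\frac14$. Its volume is $O(R^m)$. Remove from it the points outside $H_2$ and the points with $p_2<R^{-m}/C'$. Each removal costs probability at most $10^{-2}$, the first by Markov's inequality and the second when the constant $C'$ is large. Call the result $E$. For every $\theta_1\in H_1$ we have $\PP(\theta_2\in E,\ \theta\in\Gamma\mid\theta_1)\ge\frac15$. It is thus enough to bound by $C/K$ the probability that
\[
 \theta_1\in H_1\setminus\mathcal R_1,\qquad\theta_2\in E,\qquad\theta\in\Gamma .
\]
If $\|M_1c-b_1\|>K^2R$, then $\|z-c\|\ge K^2R/C$, while $\|M_2(z-c)\|\le CR$. By~\eqref{eq:slab} and~\eqref{eq:dom}, this case has probability at most $CK^{1-2m}\le C/K$. If instead $p_1(\theta_1)>K^{10}R^{-m}$, then $\rho(z)\ge K^9R^{-2m}/C$. The set of such $z$ has volume at most $CK^{-9}R^{2m}$, and~\eqref{eq:Z} bounds this case by $C/K$.
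\end{IEEEproof}

For data spread over a single scale, averaging over the matrices makes the law of $z$ nearly constant on much smaller scales.

\begin{lemma}\longthmtitle{Smoothing}\label{lem:smooth}
Let $q_i:\cA_i\times\real^m\to[0,K^{10}R^{-m}]$ have integral at most $1$ and vanish where $\|M_ic-b_i\|>K^2R$. Put $f_i(z)=\int q_i(A_i,M_iz)\,dA_i$ and $F=f_1f_2$. Then, for $\|u\|\le R$,
\[
 \|F(\cdot+u)-F\|_1\le CK^{4m+15}(\|u\|/R)^{1/4}.
\]
\end{lemma}
\begin{IEEEproof}
Replacing $q_i(A_i,b_i)$ by $R^mq_i(A_i,M_ic+Rb_i)$ reduces the claim to $c=0$ and $R=1$. Then $\|q_i\|_2\le K^5$ and $f_i\le CK^{10}$. Moreover, $F$ and $F(\cdot+u)$ vanish outside a ball $\mathcal B$ of radius $CK^2$.

Split $q_i$ into the parts with frequencies $\|\xi\|\le\lambda$ and $\|\xi\|>\lambda$ in the variable $b_i$, and write $f_i=f_i^{\rm lo}+f_i^{\rm hi}$ accordingly. By Fourier inversion and the Cauchy--Schwarz inequality, $f_i^{\rm lo}$ has Lipschitz constant at most $C\lambda^{1+m/2}\|q_i\|_2$.

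Write $z=[x;y]$. For $\|\xi\|>\lambda$, the Fourier transform of $f_2^{\rm hi}$ in $y$ is
\[
 \int\hat q_2(A_2,\xi)\,e^{\mathrm i(A_2^\top\xi)^\top x}\,dA_2 .
\]
As a function of $x$, this is a Fourier transform of the image of the measure $\hat q_2(A_2,\xi)\,dA_2$ under $A_2\mapsto A_2^\top\xi$. By~\eqref{eq:push} and Cauchy--Schwarz, that image has a density with squared $L^2$ norm at most $C\|\xi\|^{-m}\int|\hat q_2(A_2,\xi)|^2dA_2$. Plancherel's theorem in $x$ and $y$ gives $\|f_2^{\rm hi}\|_2\le C\lambda^{-m/2}\|q_2\|_2$. The case $i=1$ differs only in the sign of $y$. Therefore
\[
 \int_{\mathcal B}|f_i(z+u)-f_i(z)|\,dz\le CK^{4m+5}\big(\lambda^{-m/2}+\lambda^{1+m/2}\|u\|\big).
\]
With $\lambda=\|u\|^{-1/(m+1)}$, the bracket is at most $2\|u\|^{1/4}$. The bound $f_i\le CK^{10}$ now gives the claim for the product.
\end{IEEEproof}

The last estimate limits the size of a product set on which $\chi$ is small.

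\begin{lemma}\longthmtitle{Cross-ratio and volume}\label{lem:osc}
Let $g_i:\cA_i\to[0,t_i]$ have integral at most $1$, let $g(\bA)=g_1(A_1)g_2(A_2)$, and let $0<\kappa\le1$. Then
\[
 \Big(\int g\Big)^2\le Ct_1t_2\kappa^N+3\iint_{|\chi(\bA,\bA')|>\kappa}g(\bA)g(\bA')\,d\bA\,d\bA' .
\]
\end{lemma}
\begin{IEEEproof}
The mixed Hessian of $\log w$ is $(X,Y)\mapsto-\tr(A^{-1}XA^{-1}Y)$. It is nondegenerate on $\cS$, as the choice $Y=(A^{-1}XA^{-1})^\top\in\cS$ shows. Apply H\"ormander's estimate with a cutoff that equals $1$ wherever $\|A_1\|$, $\|A_2\|$ and $\|A^{-1}\|$ obey the assumed bounds. It shows that the operator $G$ with kernel $\sqrt g\,e^{\mathrm i(\log w)/\kappa}$ has $\|G\|^2\le Ct_1t_2\kappa^N$. Also $\tr(G^*G)=\int g\le1$. Hence
\[
 \iint\cos(\chi/\kappa)\,g(\bA)g(\bA')\,d\bA\,d\bA'=\tr\big((G^*G)^2\big)\le Ct_1t_2\kappa^N .
\]
The cosine is at least $\frac12$ where $|\chi|\le\kappa$ and at least $-1$ elsewhere, which gives the claim.
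\end{IEEEproof}

\subsection{Reduction to Slow Protocols}

Fix a protocol whose transcript determines an estimate $\hat x$ with
\begin{equation}\label{eq:acc}
 \PP(\|\hat x-x^*\|>r)\le r,
\end{equation}
and let $L=I(\bA;\Pi)$. We replace it by a protocol in which the posterior changes gradually, and we perturb the constant vectors. Let $u_1,u_2$ be private, uniform on the unit ball of $\real^m$, and independent of everything else. The agents still compute with their original data. In the statement below and in the later subsections, however, $b_i$ stands for $b_i+ru_i$, and $\theta$ and $z$ refer to the perturbed data. These still have independent components with bounded densities.

\begin{lemma}\longthmtitle{Slow protocol}\label{lem:slow}
There is a protocol $\Pi'$, consisting of a fixed finite number of one-bit messages, with the following properties.
\begin{enumerate}[(i)]
\item Given $\theta$ and the earlier bits, each bit equals $1$ with probability in $[\frac13,\frac23]$.
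\item Given $(\bA,\Pi')$, the vector $[b_1;b_2]$ has density at most $Cr^{-2m}$.
\item Some function $\hat z$ of $\Pi'$ satisfies $\PP(\|\hat z-z\|>Cr)\le6r$.
\item If the sets $S(\pi)\subset\cS\times\cS$ have volume at most $v$ and $Cv<1$, then
\[
 \PP(\bA\in S(\Pi'))\le r+\frac{L+\log2}{\log(1/(Cv))}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Encode each message of $\Pi$ as an infinite binary string. For some $k$ and $l_k$, a function of the first $l_k$ bits of $\Pi_1,\dots,\Pi_k$ is within $r$ of $\hat x$ with probability at least $1-r$. For $s=k,\dots,2$ in turn, choose $l_{s-1}\ge l_s$ as follows. Except with probability $r/(2k)$, the first $l_s$ bits of $\Pi_s$ should agree with a function of $\omega_{i_s}$ and the first $l_{s-1}$ bits of the earlier messages. Martingale convergence makes this possible. These functions define a finite protocol that reproduces all the prefixes with probability at least $1-r/2$.

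Now let the speaker repeat each bit many times, privately flipping each copy with probability $\frac13$, and let both agents proceed with the majority value. Take enough copies that all majorities are correct with probability at least $1-r/2$. This is $\Pi'$, and (i) holds. Property (ii) holds because $u_1,u_2$ are not used. With probability at least $1-r$, $\Pi'$ equals a fixed function of $\Pi$ and the flips. The flips are independent of $(\bA,\Pi)$ and the density of $\bA$ is bounded, so~\eqref{eq:fano} gives (iv).

Finally, $\Pi'$ determines a point $x'$ that is within $Cr$ of the perturbed solution, except with probability $3r$. On that event, $Y_1=A_1x'-b_1$ and $Y_2=b_2-A_2x'$ are within $Cr$ of each other. They are independent given $\Pi'$. So for each transcript we can fix a value $y'$ of $Y_2$ such that, overall, $\PP(\|Y_1-y'\|>Cr)\le3r$. Then $\hat z=[x';y']$ satisfies (iii).
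\end{IEEEproof}

\subsection{Stages of the Computation}

We view the prefixes $\pi$ of $\Pi'$ as nodes of a binary tree. At the node $\pi$, reached with probability $\PP(\pi)$, the posterior density of $\theta$ is a product $p^\pi=p_1^\pi p_2^\pi$. Let $\rho^\pi$ be the corresponding density of $z$. Put
\[
 R_j=K^{-(16m+80)j},
\]
and let $J$ be the largest integer with $R_J\ge e^{-T/4}$. Thus $J$ is of order $T/(\log T)^2$.

For $1\le j\le J$, a \emph{stage-$j$ node} is the first node on a path at which some ball of radius $R_j$ has $\rho^\pi$-mass at least $\frac14$. Let $c_j(\pi)$ be the center of such a ball. The root is not a stage node, because its density is bounded. By Lemma~\ref{lem:slow}(i), one bit at most doubles the posterior. So every ball of radius $R_j$ has mass at most $\frac12$ at a stage-$j$ node. Each stage-$(j+1)$ node equals or descends from a stage-$j$ node.

At a stage-$j$ node, define $\Gamma$, $H_i$ and $\mathcal R_i$ as in Lemma~\ref{lem:scale}, using $p_i^\pi$, $c_j(\pi)$ and $R_j$. The run \emph{survives stage $j$} if it reaches a stage-$j$ node and, at each of the stages $1,\dots,j$, both $\theta_1\in\mathcal R_1$ and $\theta_2\in\mathcal R_2$. Given the node, survival is a product event.

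\begin{lemma}\longthmtitle{Survival}\label{lem:survive}
If $L\le N\log T$, the run survives stage $J$ with probability at least $1-C/\log T$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal E$ be the event that $\|\hat z-z\|\le Cr$, with the constant of Lemma~\ref{lem:slow}(iii), and $p^{\Pi'}(\theta)\le\frac K2\rho^{\Pi'}(z)$. Consider three exceptional events.
\begin{itemize}
\item The final posterior density of $\bA$, at the true $\bA$, exceeds $K^{1/3}$. The set where this happens has volume at most $K^{-1/3}$, so its probability is at most $C/\log T$ by Lemma~\ref{lem:slow}(iv).
\item $\|\hat z-z\|>Cr$. This has probability at most $6r$.
\item $\|\hat z-z\|\le Cr$ and $\rho^{\Pi'}(z)<K^{-1/3}r^{-2m}$. This has probability at most $CK^{-1/3}$.
\end{itemize}
Outside them, Lemma~\ref{lem:slow}(ii) gives $p^{\Pi'}(\theta)\le CK^{2/3}\rho^{\Pi'}(z)$. Hence $\PP(\mathcal E^c)\le C/\log T$.

Summing over the leaves below a node $\pi$ yields
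\[
 p^\pi(\theta)\,\PP(\mathcal E\mid\pi,\theta)\le\tfrac K2\rho^\pi(z(\theta)).
\]
So at a stage node, $\theta\notin\Gamma$ implies $\PP(\mathcal E^c\mid\pi,\theta)\ge\frac12$. Consequently
\[
 \PP(\theta\notin\Gamma\mid\pi)\le2\PP(\mathcal E^c\mid\pi),\qquad
 \PP(\theta\notin\Gamma\mid\pi,\theta_i)\le2\PP(\mathcal E^c\mid\pi,\theta_i).
\]
Along the run, $\PP(\mathcal E^c\mid\pi)$ and $\PP(\mathcal E^c\mid\pi,\theta_i)$, $i=1,2$, are martingales. By Doob's inequality, all three stay below $10^{-5}$, except with probability $C/\log T$. When they do, the run reaches stage $J$, because $Cr\le R_J$. Moreover, at each stage the hypotheses of Lemma~\ref{lem:scale} hold and $\theta_i\in H_i$. That lemma and a union bound leave a further failure probability of at most $CJ/K$.
\end{IEEEproof}

Partition each $\cA_i$ into at most $CT^N$ sets of diameter at most $1/T$, and choose a point in each. A \emph{cell} is a product $U=U_1\times U_2$ of two such sets. We write $w(U)$ and $\chi(U,U')$ for the values at the chosen points. On a cell, $\log w$ varies by at most $C/T$.

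At a stage-$j$ node $\pi$, let $q_i^\pi$ be $p_i^\pi$ restricted to the $\theta_i$ that lie in $\mathcal R_i$ at all of the stages $1,\dots,j$. We suppress $j$ in this notation. Define
\[
 \mu_\pi(U)=\prod_{i=1}^2\int_{U_i\times\real^m}q_i^\pi,\qquad
 F_\pi^U(z)=w(U)\prod_{i=1}^2\int_{U_i}q_i^\pi(A_i,M_iz)\,dA_i .
\]
Given $\pi$, the event that $\bA\in U$ and the run survives stage $j$ has probability $\mu_\pi(U)$. By~\eqref{eq:jac}, the density of $z$ on this event is within a factor $e^{C/T}$ of $F_\pi^U$. Summing over the stage-$j$ nodes, define the overlaps without and with the solution,
\[
 B_j(U,U')=\sum_\pi\PP(\pi)\sqrt{\mu_\pi(U)\mu_\pi(U')},\qquad
 B_j^+(U,U')=\sum_\pi\PP(\pi)\int\sqrt{F_\pi^UF_\pi^{U'}} .
\]

\begin{lemma}\longthmtitle{Contraction at every stage}\label{lem:contract}
For all cells $U,U'$ and $1\le j<J$,
\[
 B_{j+1}(U,U')\le e^{C/T-|\chi(U,U')|/2}B_j(U,U')+CK^{-2}.
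\]
\end{lemma}
\begin{IEEEproof}
Let $V=U_1\times U_2'$ and $V'=U_1'\times U_2$. The product forms of $\mu_\pi$ and $F_\pi$ give, at every stage,
\begin{equation}\label{eq:paste}
 B_j(U,U')=B_j(V,V'),\qquad B_j^+(U,U')=e^{\chi(U,U')/2}B_j^+(V,V').
\end{equation}
We claim that, for every pair of cells,
\begin{equation}\label{eq:inter}
 B_j^+\le e^{C/T}B_j,\qquad B_{j+1}\le e^{C/T}B_j^++CK^{-2}.
\end{equation}
If $\chi(U,U')\le0$, the lemma follows by applying the second inequality to $(U,U')$, then~\eqref{eq:paste}, and then the first inequality to $(V,V')$. If $\chi(U,U')>0$, exchange the two pairs.

The first inequality in~\eqref{eq:inter} is Cauchy--Schwarz. For the second, fix a stage-$j$ node $\pi$, and tile $\real^{2m}$ by cubes $Q$ of side
\[
 s=K^4R_{j+1}=K^{-16m-76}R_j .
\]
A run that survives stage $j+1$ at a node $\pi'$ has $\|z-c_{j+1}(\pi')\|\le CK^2R_{j+1}=CK^{-2}s$. Let $Q^+$ be the cube $Q$ enlarged by this distance on every side, so that $\vol Q^+\le e^{C/T}\vol Q$. Let $\bar F^U$ be the function that equals, on each $Q$, the average of $F_\pi^U$ over $Q^+$. Summing over the stage-$(j+1)$ nodes $\pi'$ at or below $\pi$ whose center lies in $Q$, we get
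\[
 \sum_{\pi'}\PP(\pi')\mu_{\pi'}(U)\le e^{C/T}\PP(\pi)\int_{Q^+}F_\pi^U\le e^{C/T}\PP(\pi)\int_Q\bar F^U .
\]
The same holds for $U'$. Apply Cauchy--Schwarz to the nodes assigned to each cube, and recall that $\bar F^U$ and $\bar F^{U'}$ are constant on it. The nodes at or below $\pi$ then contribute at most
\[
 e^{C/T}\PP(\pi)\int\sqrt{\bar F^U\bar F^{U'}}
\]
to $B_{j+1}(U,U')$. By Lemma~\ref{lem:smooth}, applied to the restrictions of $q_i^\pi$ to $U_i\times\real^m$,
\[
 \big\|\sqrt{\bar F^U}-\sqrt{F_\pi^U}\big\|_2^2\le\|\bar F^U-F_\pi^U\|_1
 \le C\sup_{\|u\|\le Cs}\|F_\pi^U(\cdot+u)-F_\pi^U\|_1\le CK^{-4}.
\]
Since $\|F_\pi^U\|_1\le C$, removing the bars changes the last integral by at most $CK^{-2}$. Summing over $\pi$ proves~\eqref{eq:inter}.
\end{IEEEproof}

\subsection{From Overlap to Leakage}

We can now bound the volume of the posterior at the last stage.

\begin{theorem}\longthmtitle{Leakage of two agents}\label{thm:two}
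Let $n=2$ and let Assumption~\ref{as:data} hold. For large $T$, every protocol satisfying~\eqref{eq:acc} has
\[
 I(A_1,A_2;\Pi)\ge N\log T-C\log\log T .
\]
\end{theorem}
\begin{IEEEproof}
We may assume $L\le N\log T$. Since $B_1\le1$ and $J\le T$, Lemma~\ref{lem:contract} gives
\[
 B_J(U,U')\le Ce^{-(J-1)|\chi(U,U')|/2}+CTK^{-2}.
\]
Set $\kappa=8\log K/(J-1)$, which is of order $(\log T)^4/T$. If $|\chi(\bA,\bA')|>\kappa$, the cells containing $\bA$ and $\bA'$ have $|\chi(U,U')|\ge\kappa/2$, and so $B_J(U,U')\le CTK^{-2}$.

At a stage-$J$ node $\pi$, let $\alpha_i(A_i)=\int q_i^\pi(A_i,b_i)\,db_i$, $\alpha(\bA)=\alpha_1(A_1)\alpha_2(A_2)$ and
\[
 \beta_\pi=\iint_{|\chi|>\kappa}\alpha(\bA)\alpha(\bA')\,d\bA\,d\bA' .
\]
There are at most $CT^{4N}$ pairs of cells, and $\mu_\pi(U)\mu_\pi(U')\le\sqrt{\mu_\pi(U)\mu_\pi(U')}$. Hence
\begin{equation}\label{eq:beta}
 \sum_\pi\PP(\pi)\beta_\pi\le CT^{4N+1}K^{-2}\le1/K .
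\end{equation}

Let $t=\kappa^{-N}(\log T)^{-4}$ and $S=\{\bA:\alpha(\bA)>t\}$, so that $\vol S\le1/t$. For transcripts that do not reach stage $J$, let $S$ be empty. We bound the $\alpha$-mass outside $S$. The part where $\alpha_1\le1/T$ or $\alpha_2\le1/T$ has mass at most $C/T$. On the rest, $1/T<\alpha_1\le tT$. So the rest is covered by $C\log T$ product sets
\[
 \{2^l<\alpha_1\le2^{l+1}\}\times\{\alpha_2\le2^{-l}t\}.
\]
By Lemma~\ref{lem:osc}, each of them has mass at most $C((\log T)^{-4}+\beta_\pi)^{1/2}$. Average over $\pi$, using Jensen's inequality and~\eqref{eq:beta}. The run thus survives stage $J$ with $\bA\notin S$ with probability at most $C/\log T$.

Together with Lemma~\ref{lem:survive}, this gives $\PP(\bA\in S)\ge1-C/\log T$. By Lemma~\ref{lem:slow}(iv),
\[
 L\ge\Big(1-\frac C{\log T}\Big)\log\frac tC-\log2 .
\]
Since $\log t=N\log T-(4N+4)\log\log T+O(1)$, the theorem follows.
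\end{IEEEproof}

\section{Optimal Leakage over Networks}

We return to $n\ge2$ agents and combine the two bounds. Call $\ell\in[0,\infty)^n$ \emph{achievable} if there are $\eps$-accurate protocols with $L_i\le(\ell_i+o(1))\log T$ for all $i$ as $\eps\to0$.

\begin{theorem}\longthmtitle{Sharp leakage law}\label{thm:main}
Let Assumption~\ref{as:data} hold, let $\eps$ be sufficiently small, and let $T=\log(1/\eps)$.
\begin{enumerate}[(i)]
\item Every $\eps$-accurate protocol satisfies $L_i+L_j\ge N\log T-C\log\log T$ for all $i\ne j$.
\item A vector $\ell\in[0,\infty)^n$ is achievable if and only if $\ell_i+\ell_j\ge N$ for all $i\ne j$.
\item With the infima taken over $\eps$-accurate protocols,
\begin{align*}
 \inf I(A_1,\dots,A_n;\Pi)&=\frac{nN}2\log T+O(\log\log T),\\
 \inf I(\theta_1,\dots,\theta_n;\Pi)&=nmT+\frac{nN}2\log T+O(\log\log T).
\end{align*}
\end{enumerate}
The upper bounds in (ii) and (iii) are met on every strongly connected digraph.
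\end{theorem}
\begin{IEEEproof}
Fix $i\ne j$ and let $\omega$ collect the private elements of the other agents. Given $\omega$, their messages are functions of earlier messages, and their data can be added to those of agent $j$. This leaves a two-agent protocol whose data satisfy Assumption~\ref{as:data}, with bounds that are uniform in $\omega$. By Lemma~\ref{lem:basic}(ii) and Markov's inequality, $\EE[\|\hat x-x^*\|^2\mid\omega]\le\eps^{3/2}$ with probability at least $1-9\sqrt\eps$. For such $\omega$, condition~\eqref{eq:acc} holds, since $r=\sqrt\eps$. Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:two} give
\[
 L_i+L_j=I(A_i,A_j;\Pi\mid\omega)\ge(1-9\sqrt\eps)(N\log T-C\log\log T).
\]
This proves (i) and the necessity in (ii).

For sufficiency, label the agents so that $\ell_n$ is smallest, and apply Theorem~\ref{thm:upper} with $\gamma=\max\{0,\frac12-\ell_n/N\}$.

Summing (i) over all pairs, and using Theorem~\ref{thm:upper} with $\gamma=0$, gives the first formula in (iii). For the second, Lemma~\ref{lem:basic}(i) yields
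\[
 I(\theta_1,\dots,\theta_n;\Pi)=\sum_i\big(L_i+I(b_i;\Pi\mid A_i)\big),
\]
so the upper bound again follows from Theorem~\ref{thm:upper}. The vector $A\hat x-\sum_{j\ne i}b_j$ estimates $b_i$ with mean-square error at most $C\eps^2$. As the Gaussian law maximizes entropy,
\[
 h(b_i\mid\Pi,A_i)=h(b_i\mid\Pi,A_i,\theta_{-i})\le-mT+C .
\]
With Lemma~\ref{lem:basic}(iii), this gives $I(b_i;\Pi\mid A_i)\ge mT-C$.
\end{IEEEproof}

The second quantity in (iii) is the information complexity of~\eqref{eq:problem}. Divided by $\log2$, it is a lower bound on the number of bits that any $\eps$-accurate protocol sends.

Theorem~\ref{thm:main} concerns an observer of all the messages. If the links are private, the two sides of a cut still see the traffic between them.

\begin{corollary}\longthmtitle{Leakage across a cut}
Under Assumption~\ref{as:data}, consider an algorithm over a fixed or time-varying digraph, in which messages and estimates depend only on an agent's own $\omega_i$ and the messages it has received. Split the agents into nonempty groups $\mathcal V_1,\mathcal V_2$, and let $\Pi^{\rm cut}$ consist of the messages sent from one group to the other. If the algorithm is $\eps$-accurate and $\eps$ is sufficiently small, then
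\[
 I\Big(\sum_{i\in\mathcal V_1}A_i;\Pi^{\rm cut}\Big)+I\Big(\sum_{i\in\mathcal V_2}A_i;\Pi^{\rm cut}\Big)\ge N\log T-C\log\log T .
\]
\end{corollary}
\begin{IEEEproof}
Treat each group as one agent that owns the private elements of its members and simulates the messages among them. The summed data satisfy Assumption~\ref{as:data}, and Theorem~\ref{thm:main}(i) applies with $n=2$.
\end{IEEEproof}

The law also limits guarantees in the style of differential privacy, even if they protect only changes of the data that leave the solution fixed. Say that agent $i$ has \emph{budget} $\nu_i$ if
\[
 D(P_{\Pi|\theta}\|P_{\Pi|\theta'})\le\nu_i\|A_i-A_i'\|^2
\]
for all data profiles $\theta,\theta'$ that differ only at agent $i$ and have the same solution.

\begin{corollary}\longthmtitle{Privacy budgets}
Under Assumption~\ref{as:data} and for sufficiently small $\eps$, the budgets of any two agents in an $\eps$-accurate protocol satisfy $(1+\nu_i)(1+\nu_j)\ge T^2/(\log T)^C$.
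\end{corollary}
\begin{IEEEproof}
Apply~\eqref{eq:cover} given $W_i$, with cells of diameter $(1+\nu_i)^{-1/2}$. With Lemma~\ref{lem:basic}(iii), this gives $L_i\le\frac N2\log(1+\nu_i)+C$. Now use Theorem~\ref{thm:main}(i).
\end{IEEEproof}

\begin{remark}\longthmtitle{General densities}\label{rem:general}
The bound $L_i+L_j\ge(N-o(1))\log T$ holds for all independent data with densities on $\cS\times\real^m$, Gaussian data included. Fix $\eta>0$. Since $A$ is almost surely invertible, we can split each agent's data space into finitely many pieces so that, with probability at least $1-\eta$, the law conditioned on the pieces satisfies Assumption~\ref{as:data}. Conditioning on the pieces adds at most a constant to the leakage and multiplies the error by at most a constant. Apply Theorem~\ref{thm:main}(i), let $\eps\to0$, and then let $\eta\to0$. \oprocend
\end{remark}

\section{Conclusions and Future Work}

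For independent data with bounded densities on compact sets where the equation is nonsingular, and without shared secret keys, we have determined the leading term of the information that a distributed solver must disclose about the agents' matrices. The total cannot stay bounded as the accuracy improves, but it can be exponentially smaller than the cost of publishing the matrices. Its optimal value is $\frac12\log\log(1/\eps)$ per free entry, and noisy iterative refinement attains it on every strongly connected digraph. We have not tracked how the remainder depends on $n$, $m$ and the conditioning, and we do not know whether it can be reduced to a constant. Other open questions are whether the second-order term of the information complexity can be attained in transmitted bits, and what replaces $N$ for sparse or otherwise structured matrices.

\end{document}
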